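\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IN}{\mathbb{N}}

\title{\bf From the Two-Sided Bernoulli TASEP to Last Passage
Percolation by Following Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract}: Pr\"ahofer and Spohn showed that, inside the cone
$h\geq|j|$, the height function of the TASEP with two-sided Bernoulli
initial data is that of a last passage percolation with boundary
weights. Their proof applies Burke's theorem to an infinite stationary
series of queues. We give a short self-contained proof, valid for all
densities $0\leq\rho_-,\rho_+\leq1$. It follows finitely many holes,
whose master equation is solved by inspection. No queueing theorem,
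stationary process, or time reversal is used.

\section{Introduction}

In the totally asymmetric simple exclusion process (TASEP) a site
$j\in\IZ$ carries at time $t$ either a particle, $\eta_{t,j}=1$, or a
hole, $\eta_{t,j}=0$. Once a particle has a hole as its right neighbor,
the two wait for an exponential time of rate $1$ and then trade places.
These waiting times are independent of each other and of $\eta_0$, and
paths are taken right-continuous. An exchange will be called a jump of
the particle, or a step of the hole. A set of sites is Bernoulli $\rho$
if its sites are occupied independently with probability $\rho$.

Suppose that initially $\{j\leq0\}$ is Bernoulli $\rho_-$ and,
independently, $\{j\geq1\}$ is Bernoulli $\rho_+$. Pr\"ahofer and Spohn
\cite[Theorem 2.1]{PS} represent the height function of this process,
within a cone, through last passage times on a quadrant. The limit
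theorems for the current in \cite{FS,BC} are built on their
representation. In the interior of the quadrant it merely restates the
jump rule. The substance lies on the two edges, where one has to know
that a particle with Bernoulli $\rho$ in front of it moves as a Poisson
process of rate $1-\rho$.

To see where this rate comes from, let us look at the first jump only.
The particle has to wait for the nearest hole. On its way this hole
meets nothing but particles, so it is never blocked and steps at rate
$1$. It needs $n$ steps with probability $(1-\rho)\rho^{n-1}$. Hence its
arrival time has the density
\begin{equation}\label{first}
\sum_{n\geq1}(1-\rho)\rho^{n-1}\frac{t^{n-1}}{(n-1)!}\,e^{-t}
=(1-\rho)e^{-(1-\rho)t}\,.
\end{equation}
In the same way the first $k$ jumps involve only the first $k$ holes,
and these do not feel the holes behind them.

Our purpose is to turn this remark into a complete proof of the theorem
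of Pr\"ahofer and Spohn. Section 2 extends (\ref{first}) to $k$ holes and
Section 3 deduces the theorem. From outside we need only the forward
equation and the strong Markov property for a countable Markov chain
with bounded rates. The comparison with earlier proofs, and the ideas
borrowed from them, will be found in Section 4.

\section{The holes ahead of a tagged particle}

\begin{proposition}\label{tag}
Let $0<\rho<1$. Start the TASEP with a tagged particle at a given site,
Bernoulli $\rho$ to its right, and any configuration to its left. Then
the jump times of the tagged particle form a Poisson process of rate
$1-\rho$.
\end{proposition}
{\it Proof}: Fix $k\geq1$ and number the first $k$ holes to the right of
the tagged particle from left to right. Let $x_1$ be the number of
particles strictly between the tagged particle and hole $1$, and let
$x_i$, $2\leq i\leq k$, be the number of particles between holes $i-1$
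and $i$. Initially $x\in\IN_0^k$ has the law
\begin{equation}
\pi_k(x)=(1-\rho)^k\rho^{x_1+\dots+x_k}\,.
\end{equation}
The vector $x$ is a Markov chain with the following moves, each of rate
$1$. Here $e_1,\dots,e_k$ are the unit vectors and $e_{k+1}=0$.
\begin{itemize}
\item If $x_i>0$, hole $i$ steps past an untagged particle, and
$x\to x-e_i+e_{i+1}$.
\item If $x=(0,y)$, hole $1$ steps past the tagged particle. We discard
this hole and continue with $k-1$ holes in the state $y$.
\end{itemize}
Let $\sigma$ be the time of the first move of the second kind, and let
$p_t(x)$ be the probability that $\sigma>t$ and the state at time $t$ is
$x$. In the forward equation we pair the gain through a step of hole $k$
with the loss through a step of hole $1$, both of which are always
possible. For $i\geq2$ we pair the gain through hole $i-1$ with the loss
through hole $i$, both of which are possible exactly if $x_i>0$. Thus
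\begin{equation}\label{master}
\frac{d}{dt}p_t(x)=p_t(x+e_k)-p_t(x)
+\sum_{\substack{2\leq i\leq k\\ x_i>0}}
\big(p_t(x+e_{i-1}-e_i)-p_t(x)\big)\,.
\end{equation}
Insert $\pi_k$ on the right. Every term of the sum vanishes, because
$\pi_k$ depends only on $x_1+\dots+x_k$, and what remains is
$(\rho-1)\pi_k(x)$. The right side of (\ref{master}) is a bounded
operator on $\ell^1(\IN_0^k)$, so solutions are unique and
$p_t=e^{-(1-\rho)t}\pi_k$. Therefore
\begin{equation}\label{renew}
\IP(\sigma\in dt,\ \mbox{new state}=y)=p_t(0,y)\,dt
=(1-\rho)e^{-(1-\rho)t}dt\;\pi_{k-1}(y)\,,
\end{equation}
with $\pi_0=1$. In words, $\sigma$ is exponential with rate $1-\rho$,
and the remaining holes start afresh from $\pi_{k-1}$, independently of
$\sigma$. By the strong Markov property and induction on $k$, the first
$k$ holding times of the tagged particle are independent exponentials of
rate $1-\rho$. Since $k$ is arbitrary, the claim follows.\hfill$\Box$

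\section{Heights and last passage times}

We return to the two-sided Bernoulli initial measure, with
$0\leq\rho_-,\rho_+\leq1$, and use the notation of \cite{PS}. If $N_t$
counts the jumps from $0$ to $1$ during $[0,t]$, the height function is
given by
\begin{equation}
h_t(0)=2N_t\,,\qquad h_t(j)-h_t(j-1)=1-2\eta_{t,j}\,,\quad j\in\IZ\,.
\end{equation}
Note that $h_t(j)$ has the parity of $j$ and that $|h_0(j)|\leq|j|$. A
jump from $j$ to $j+1$ is possible exactly when $h_t$ has a local
minimum at $j$. It raises the height at $j$ by $2$ and changes no other
height.

For the last passage percolation, take independent
$\zeta_+,\zeta_-\in\IN_0\cup\{\infty\}$ with
$\IP(\zeta_+\geq n)=(1-\rho_+)^n$ and $\IP(\zeta_-\geq n)=\rho_-^n$,
$n\geq1$. Given $\zeta_\pm$, let $w(m,n)$, $(m,n)\in\IN_0^2$, be
independent with
\begin{equation}\label{weights}
w(m,n)\ \left\{
\begin{array}{ll}
\mbox{exponential of rate }1\,,& m,n\geq1\,,\\
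\mbox{exponential of rate }1-\rho_+\,,& m>\zeta_+,\ n=0\,,\\
\mbox{exponential of rate }\rho_-\,,& m=0,\ n>\zeta_-\,,\\
\mbox{equal to }0\,,&\mbox{otherwise}\,.
\end{array}\right.
\end{equation}
An exponential of rate $0$ equals $\infty$. The last passage time
$G(m,n)$ is the largest sum of weights along an up/right path from
$(0,0)$ to $(m,n)$. On the two edges $G$ is a partial sum of weights,
while
\begin{equation}\label{Grec}
G(m,n)=\max\{G(m-1,n),G(m,n-1)\}+w(m,n)\,,\quad m,n\geq1\,.
\end{equation}
The border of the set $\{G\leq t\}$ is described by
\begin{equation}
\tilde h_t(j)=\sup\{m+n\,|\ (m,n)\in\IN_0^2,\ m-n=j,\ G(m,n)\leq t\}\,,
\end{equation}
where $\sup\emptyset=-\infty$. This is the height function $\tilde h_t$
of \cite{PS}. We have included the edges, so that the boundary of the
cone is covered explicitly.

\begin{theorem}[Pr\"ahofer and Spohn]\label{main}
Let $0\leq\rho_-,\rho_+\leq1$. The TASEP with two-sided Bernoulli
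initial measure and the weights (\ref{weights}) can be coupled in such a
way that, almost surely, for all $t\geq0$ and $j\in\IZ$,
\begin{equation}\label{claim}
\tilde h_t(j)=h_t(j)\quad\mbox{if }h_t(j)\geq|j|\,,\qquad
\tilde h_t(j)=-\infty\quad\mbox{otherwise}\,.
\end{equation}
In particular, inside the cone $h\geq|j|$ the two height functions have
the same joint distributions in space and time.
\end{theorem}
{\it Proof}: For $(m,n)\in\IZ^2$ set
\begin{equation}
\tau(m,n)=\inf\{t\geq0\,|\ h_t(m-n)\geq m+n\}\,.
\end{equation}
It suffices to find weights with the law (\ref{weights}) for which
$G=\tau$ on $\IN_0^2$. Indeed, then $G(m,n)\leq t$ is equivalent to
$h_t(m-n)\geq m+n$. On the diagonal $m-n=j$ of the quadrant, $m+n$ runs
through $|j|,|j|+2,\dots$, and (\ref{claim}) follows by parity.
\medskip\\
(i) {\it Bulk}. Let $D=\{(m,n)\,|\ h_0(m-n)\geq m+n\}$, so that $\tau=0$
on $D$. A point $(m,n)\notin D$ labels the jump which raises the height
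at $m-n$ to $m+n$. This jump becomes possible as soon as both
neighboring heights have reached $m+n-1$, and it stays possible until it
is made. We take its waiting time to be $\xi(m,n)$, where the
$\xi(m,n)$, $(m,n)\in\IZ^2$, are independent exponentials of rate $1$,
independent of $\eta_0$. The jump rule then reads
\begin{equation}\label{rec}
\tau(m,n)=\max\{\tau(m-1,n),\tau(m,n-1)\}+\xi(m,n)\,,\quad
(m,n)\notin D\,.
\end{equation}
No point with $m,n\geq1$ lies in $D$, since $h_0(m-n)\leq|m-n|<m+n$. For
these points we put $w(m,n)=\xi(m,n)$. We also put
$w(0,0)=0=\tau(0,0)$.
\medskip\\
(ii) {\it Lower edge}. Let $\zeta_++1$ be the initial position of the
first particle in $\{j\geq1\}$, with $\zeta_+=\infty$ if there is none.
This $\zeta_+$ has the required law. Assume first $0<\rho_+<1$ and tag
that particle. For $m\leq\zeta_+$ we have $h_0(m)=m$ and $\tau(m,0)=0$.
For $m>\zeta_+$ we have $h_0(m)=m-2\ell$, where $\ell\geq1$ is the
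initial number of particles in $\{1,\dots,m\}$. The height at $m$
reaches $m$ when the last of them, which is the tagged one, jumps from
$m$ to $m+1$. Hence $\tau(m,0)$ is the time of its $(m-\zeta_+)$-th
jump. Given $\zeta_+$, the sites in front of it are Bernoulli $\rho_+$.
By Proposition \ref{tag} the increments
\[
w(m,0)=\tau(m,0)-\tau(m-1,0)\,,\quad m\geq1\,,
\]
have the conditional law prescribed in (\ref{weights}). If $\rho_+=0$,
then $\tau(m,0)=0$ for all $m\geq1$. If $\rho_+=1$, nothing moves in
$\{j\geq1\}$ and $\tau(m,0)=\infty$ for all $m\geq1$. We put $w(m,0)=0$,
resp.\ $\infty$, again in agreement with (\ref{weights}).
\medskip\\
(iii) {\it Left edge}. The process $1-\eta_{t,1-j}$ is a TASEP whose
initial density on the right is $1-\rho_-$. Its height function is
$h_t(-j)$, so the roles of $m$ and $n$ are interchanged. Applying (ii)
to it gives $\zeta_-$ and weights $w(0,n)$ with the required law, whose
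partial sums are the $\tau(0,n)$.
\medskip\\
(iv) {\it Independence}. A point $(i,n)$ with $i\geq0\geq n$ lies in $D$
exactly if $\{1,\dots,i-n\}$ initially contains at least $i$ holes. This
holds for $i=0$. If $\rho_+<1$, almost surely it also holds for each $i$
once $-n$ is large. Thus the iteration of (\ref{rec}) from $(m,0)$ ends
after finitely many steps and expresses $\tau(m,0)$ through
\[
\eta_{0,j},\ j\geq1\,,\qquad\mbox{and}\qquad
\xi(i,n),\ i\geq1,\ n\leq0\,.
\]
So $\zeta_+$ and the weights on the lower edge are functions of these
variables. For $\rho_+=1$ they are constants. By the symmetry in (iii),
$\zeta_-$ and the weights on the left edge are functions of
$\eta_{0,j}$, $j\leq0$, and $\xi(i,n)$, $i\leq0$, $n\geq1$. The bulk
uses $\xi(i,n)$, $i,n\geq1$. These three families of variables are
disjoint, hence independent, and $w$ has the law (\ref{weights}).
\medskip

By construction $G=\tau$ on both edges. By (\ref{Grec}), (\ref{rec}),
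and induction on $m+n$, $G=\tau$ on all of $\IN_0^2$.\hfill$\Box$

\section{The queueing approach}

Neither Proposition \ref{tag} nor Theorem \ref{main} is a new statement.
The proposition goes back to Spitzer's paper \cite{Spi}, is usually
credited to Kesten, and is often called Burke's theorem for the TASEP.
The growth picture behind (\ref{rec}) is due to Rost \cite{Ro}, see also
Johansson \cite{Jo}, and the splitting into the bulk and two edges is
that of \cite{PS}. The most compact account of the correspondence known
to us is by Bal\'azs, Cator, and Sepp\"al\"ainen
\cite[Sections 3.1, 3.2]{BCS}, who condition on a hole at $0$ and a
particle at $1$. Section 3 is close to their bookkeeping. Both
\cite{PS} and \cite{BCS} obtain the law of the edges by quoting Burke's
theorem, and it is this part which we have simplified.
\medskip\\
(i) {\it Particles as servers}. The customary variables are the numbers
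of holes between consecutive particles. They form a series of queues,
and the jumps of the tagged particle are its output. Each queue is fed
by the next one, so no fixed finite set of them evolves autonomously.
One therefore passes to the infinite zero range process, shows that the
product of geometric laws is stationary for it, and identifies the
time-reversed process, in which the output has become a Poisson input.
This is the reversibility method of \cite{Kel}. A concise version for
the tagged particle is in \cite[Appendix B]{SV}. Alternatively one may
cut the series, feed it artificially, apply Burke's theorem, and remove
the cut by a limit. For a treatment through the infinite process seen
from the tagged particle we refer to \cite[Section VIII.4]{Li}. There is
also an inductive Burke property within last passage percolation
\cite[Lemmas 4.1, 4.2]{BCS}, which takes the exponential edge weights as
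its hypothesis.
\medskip\\
(ii) {\it Holes as servers}. In Section 2 we count instead the particles
between consecutive holes. The flow then leads away from the tagged
particle. For this reason the first $k$ variables form a closed system,
which determines the first $k$ jumps exactly. The three steps in (i) are
replaced by the substitution of $\pi_k$ into (\ref{master}).

The tools are classical. Interchanging particles and holes is standard,
and the termwise cancellation in (\ref{master}) is the partial balance
familiar from product form networks \cite{Kel}. Solving a forward
equation up to the next departure, in order to see as in (\ref{renew})
that the elapsed time is independent of the new state, is the idea of
Burke's original argument for a single station \cite{Bu}. Related in
spirit are the product shock measures which reproduce themselves up to a
random shift \cite{BS,BFKR}. Our contribution is to apply Burke's idea
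to the finitely many holes which the tagged particle is going to meet.
We have not seen the proposition proved in this way.

\section{Conclusions}

The exponential edge weights come from one property of the Bernoulli
measure: the probability of the configuration up to the $k$-th hole
depends only on the number of particles in it, and one more particle
costs a factor $\rho$. The rest of Theorem \ref{main} is the jump rule
written in other coordinates. As in \cite{PS}, the identity does not
give the heights outside the cone $h\geq|j|$. The long time asymptotics
conjectured there is a separate matter, for which we refer to
\cite{FS,BC}.

\end{document}
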